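\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,geometry}
\usepackage[hidelinks]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dom}{d_{\mathrm{OM}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\roman*),leftmargin=*}

\title{\bf A Resolution Limit for Optimal Matching-based Clustering\\
of Continuous-Time Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

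\begin{abstract}
Hierarchical clustering and Partitioning Around Medoids, applied to Optimal Matching (OM) distances, are known to recover a mixture of Markov chains under a separation condition. We prove that this condition, and exact recovery itself, fail near almost every model. We work with continuous-time chains with positive rates and with indel cost schemes, which include the default scheme of sequence analysis. For almost every generator, and all but a vanishing proportion of nearby second generators, the trajectories of one component are asymptotically closer to the other component than to each other. For long trajectories and subexponential sample sizes, with probability tending to one, no cut of a single, complete or average linkage dendrogram and no choice of medoids then gives the true partition. Each such failure persists on all sufficiently fine time grids. The proof rests on two properties of the limiting OM distance, which is a Chv\'atal--Sankoff constant with no known formula: it is semiconcave in the generators, and its restriction to the diagonal has a non-zero gradient almost everywhere.
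\end{abstract}

\medskip
\noindent\textbf{Keywords:} Optimal Matching, longest common subsequence, sequence analysis, inconsistency, hierarchical clustering, $K$-medoids, Markov jump processes.

\medskip
\noindent\textbf{MSC2020 subject classifications:} Primary 62H30; secondary 60J27, 60K35.

\section{Introduction}

Typologies of life courses and care pathways are usually built by computing Optimal Matching (OM) distances between trajectories and passing the resulting matrix to a hierarchical algorithm or to Partitioning Around Medoids (PAM) \cite{abbott,traminer,studer}. Khalifa \cite{khalifa} recently proved consistency theorems for this procedure. The normalized OM distance between two independent Markov chains converges to a constant. If every within-component constant of a mixture is smaller than every between-component constant, both algorithms recover the latent partition.

These constants have no known formula, so the scope of this separation condition is unclear. The simulations of \cite{khalifa} show that it sometimes fails. Are the failures confined to special parts of the parameter space? Is there at least some region of models, however small, inside which OM-based clustering tells any two components apart when the trajectories are long enough?

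We show that there is no such region, for chains in continuous time and for the default costs. The standard procedure has a resolution limit, which longer observation does not remove.

\textbf{Contributions.} We consider continuous-time Markov chains with positive transition rates on a finite alphabet. Throughout, a substitution costs as much as a deletion plus an insertion (Assumption~\ref{ass:indel}). Let $\gamma(A,B)$ be the limiting normalized OM distance between independent chains with generators $A$ and $B$ (Proposition~\ref{prop:limit}), and call $f(A):=\gamma(A,A)$ the \emph{dispersion} of $A$.

Our main result is that, for Lebesgue-almost every $A$,
\[
\gamma(A,B)<\max\{f(A),f(B)\}
\]
for all but a vanishing proportion of the generators $B$ in a shrinking ball around $A$. In particular, every set of generators of positive measure contains such a pair (Theorem~\ref{thm:main}). For a mixture containing such a pair, and in the asymptotic regime of \cite{khalifa}, the probability of exact recovery tends to zero for PAM and for every bracketed linkage (Theorem~\ref{thm:algo}). For each pair, the failure carries over to the discrete-time model of \cite{khalifa} when the time grid is fine enough (Proposition~\ref{prop:discrete}).

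Two results on random sequence alignment give this conclusion. The first is a midpoint inequality: $\gamma$ is semiconcave, jointly in the generators and in the lengths of the trajectories (Theorem~\ref{thm:mid}). To prove it, we realize an arbitrary small change of generator by lengthening and shortening spells. The second is that $\nabla f\ne0$ almost everywhere (Theorem~\ref{thm:grad}). Its proof shows that near-optimal alignments follow few distinct routes. This lets us force the optimal alignment through a local pattern that is sensitive to the holding times.

\textbf{Related Work.} The closest work is \cite{khalifa}. It proves upper semi-continuity of the discrete-time limit, and lists continuous time and unequal lengths as open problems \cite[Remark~2.12]{khalifa}. Section~\ref{sec:OM} addresses both for indel costs. Methods that use the transition structure directly can recover fixed distinct components from long trajectories \cite{lee}. It is also known that unequal dispersions mislead distance-based methods for high-dimensional Euclidean data \cite{hall,terada,sarkar}. There the limiting distances are explicit functions of means and variances. Here the difficulty is to compare Chv\'atal--Sankoff constants \cite{chvatal} without computing them.

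Our proof of semiconcavity follows a principle used by Bakhtin and Dow \cite{bakhtin} for shape functions in continuous space: deform the environment and carry an optimal path along. Differentiability of the shape function in lattice last-passage percolation with i.i.d.\ weights was recently obtained by other means; see \cite{jrs} and its references. Strict inequalities between time constants are classically proved by the local modifications of van den Berg and Kesten \cite{vdbk}; see also \cite{krs}. In an alignment problem, changing one spell changes a whole row or column of the environment, and may benefit distant paths. Lemma~\ref{lem:few} is what overcomes this obstacle. We also use the block argument of Alexander \cite{alexander} and Rhee \cite{rhee}, Hammersley's first-moment count of increasing chains \cite{hammersley}, and the idea of the isolation lemma \cite{mvv}.

\textbf{Outline.} Section~\ref{sec:OM} defines the OM distance in continuous time and states the properties of $\gamma$. Section~\ref{sec:clust} gives the consequences for clustering, and Section~\ref{sec:discrete} transfers them to discrete time. Section~\ref{sec:proofs} contains the proofs.

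\section{The Optimal Matching Distance in Continuous Time}
\label{sec:OM}

\subsection{Trajectories, Spells, and Costs}

Let $\Sigma$ be a finite alphabet with at least two letters. A \emph{trajectory} is a step function with values in $\Sigma$, written as a sequence of \emph{spells} $x=a_1^{u_1}\cdots a_k^{u_k}$ with letters $a_i$ and durations $u_i$. Spells of duration zero are dropped, and adjacent spells with the same letter are merged. We write $z\preceq x$ if $z$ is obtained from $x$ by decreasing durations.

\begin{assumption}[Indel cost scheme]
\label{ass:indel}
Inserting or deleting one unit of time in state $a$ costs $\delta(a)>0$. Substituting $b\neq a$ for $a$ costs $\delta(a)+\delta(b)$ per unit of time.
\end{assumption}

This assumption is in force unless stated otherwise. The case $\delta\equiv1$ is the default scheme, used in the single-channel clustering experiments of \cite{khalifa}.

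\begin{definition}[OM distance]
For $w\in(0,\infty)^\Sigma$, let $|x|_w:=\sum_iw(a_i)u_i$ and $L_w(x,y):=\max\{|z|_w:z\preceq x,\ z\preceq y\}$. We omit the subscript when $w=\one$. The OM distance is
\[
\dom(x,y):=|x|_\delta+|y|_\delta-2L_\delta(x,y).
\]
\end{definition}

For integer durations, this is the usual OM distance between strings.

\subsection{Convergence and Concentration}

Let $\G$ be the set of generators on $\Sigma$ with positive off-diagonal entries. It is an open orthant, and we equip it with Lebesgue measure. We write $X_{[0,t]}$ for the trajectory of a chain $X$ up to time $t$.

\begin{proposition}[The limiting distance]
\label{prop:limit}
Let $X,Y$ be independent chains with generators $A,B\in\G$, and let $s,t>0$. There are constants $c>0$ and $\gamma=\gamma(A,B;s,t)$, independent of the initial laws, such that for every $\eps>0$ and all large $n$,
\[
\PP\Bigl(\bigl|\tfrac1n\dom(X_{[0,sn]},Y_{[0,tn]})-\gamma\bigr|>\eps\Bigr)\le2e^{-c\eps^2n}.
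\]
The function $\gamma$ is locally Lipschitz. In $(s,t)$, it is convex and homogeneous of degree one.
\end{proposition}

We set $\gamma(A,B):=\gamma(A,B;1,1)$ and $f(A):=\gamma(A,A)$.

\subsection{A Midpoint Inequality}

\begin{theorem}[Semiconcavity]
\label{thm:mid}
For every compact convex set $\Theta\subset\G^2\times(0,\infty)^2$, there is a constant $C$ such that
\[
\gamma(\theta)+\gamma(\theta')\le2\gamma\Bigl(\frac{\theta+\theta'}2\Bigr)+C\|\theta-\theta'\|^{5/4},\qquad\theta,\theta'\in\Theta.
\]
In particular, uniformly on compact subsets of $\G$,
\begin{equation}
\label{eq:mid}
\gamma(B,B')\le f\Bigl(\frac{B+B'}2\Bigr)+C\|B-B'\|^{5/4}.
\end{equation}
\end{theorem}

To first order, two nearby components are thus no farther apart than two independent trajectories of the intermediate model.

\begin{corollary}[Unequal lengths]
\label{cor:lengths}
For $A,B\in\G$, the map $(s,t)\mapsto\gamma(A,B;s,t)$ is continuously differentiable. Its first-order Taylor remainder at an increment $e$ is $O(\|e\|^{5/4})$, locally uniformly. In particular,
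$\gamma(A,A;1+\eps,1-\eps)=f(A)+O(|\eps|^{5/4})$.
\end{corollary}

Dividing by the mean of the two lengths therefore removes the first-order effect of a length imbalance within a component.

\subsection{Non-degeneracy of the Dispersion}

\begin{theorem}[Almost no generator is critical]
\label{thm:grad}
For every indel cost scheme, $f$ is positive on $\G$. At almost every $A\in\G$, it is differentiable and $\nabla f(A)\neq0$.
\end{theorem}

\section{Clustering Inconsistency}
\label{sec:clust}

\subsection{The Mixture Model}

Fix $K\ge2$ generators $A_1,\dots,A_K\in\G$, arbitrary initial laws, and positive mixture weights. We observe $N$ independent trajectories of duration $n$ from this mixture. Let $G_k$ be the set of those drawn from component $k$, let $\mathcal P^\star$ be the resulting partition, and set $\Gamma_{kk'}:=\gamma(A_k,A_{k'})$. We use the asymptotic regime of \cite{khalifa}.

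\begin{assumption}[Growth condition]
\label{ass:growth}
As $n\to\infty$, $N\to\infty$ and $\log N=o(n)$.
\end{assumption}

\begin{definition}[Inverted pair]
The \emph{margin} of $B,B'\in\G$ is $\eta(B,B'):=\gamma(B,B')-\max\{f(B),f(B')\}$. The pair is \emph{inverted} if $\eta(B,B')<0$.
\end{definition}

The separation condition of \cite{khalifa} is $\max_k\Gamma_{kk}<\min_{k\ne k'}\Gamma_{kk'}$. A single inverted pair violates it.

\subsection{The Resolution Limit}

\begin{theorem}[Nearby components are inverted]
\label{thm:main}
Fix any indel cost scheme. For almost every $A\in\G$, there is a non-zero linear form $\varphi_A$ such that, as $B,B'\to A$,
\begin{equation}
\label{eq:main}
\eta(B,B')\le-\tfrac12|\varphi_A(B-B')|+o\bigl(\|B-A\|+\|B'-A\|\bigr).
\end{equation}
Consequently:
\begin{enumerate}
\item For almost every $A$, the proportion of generators $B$ in the ball of radius $\eps$ around $A$ for which $(A,B)$ is inverted tends to one as $\eps\to0$.
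\item Every subset of $\G$ of positive measure contains an inverted pair.
\item If $A_1,\dots,A_K$ are drawn independently from any absolutely continuous law, they include an inverted pair with probability tending to one as $K\to\infty$.
\end{enumerate}
\end{theorem}

\subsection{Hierarchical Clustering and \texorpdfstring{$K$}{K}-Medoids}

As in \cite{khalifa}, a linkage is \emph{bracketed} if its value on two clusters lies between the smallest and the largest distance between their members. Single, complete and average linkage are bracketed. A \emph{medoid partition} puts each medoid in its own cluster and assigns every other trajectory to a nearest medoid.

\begin{theorem}[Failure of recovery]
\label{thm:algo}
Suppose that the mixture contains an inverted pair, labeled so that $\Gamma_{12}<\Gamma_{22}$. Under Assumptions~\ref{ass:indel} and~\ref{ass:growth}, with probability tending to one:
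\begin{enumerate}
\item no stage of agglomerative clustering with a bracketed linkage equals $\mathcal P^\star$;
\item no medoid partition, and hence no output of PAM, equals $\mathcal P^\star$;
\item if $K=2$, average linkage cut at two clusters misclassifies at least $cN$ trajectories, where $c>0$ does not depend on $n$.
\end{enumerate}
\end{theorem}

\begin{remark}
The obstruction concerns the way these algorithms read the distance matrix. For an inverted pair the two corresponding rows of $\Gamma$ differ, and methods that compare distance profiles \cite{terada,sarkar} are designed to use such a difference.
\end{remark}

\section{An Extension to Discrete Time}
\label{sec:discrete}

A chain with generator $B$, recorded every $h$ units of time, is a Markov chain with kernel $e^{hB}$. It belongs to the model of \cite{khalifa}.

\begin{proposition}[Fine time grids]
\label{prop:discrete}
Let $(B,B')$ be inverted for an indel cost scheme. There is $h_0>0$ with the following property. For every $h\le h_0$, and every metric cost scheme whose costs are within $h_0$ of the given ones, the kernels $e^{hB},e^{hB'}$ are inverted for the discrete-time limit of \cite{khalifa}. Under Assumption~\ref{ass:growth}, the conclusions of Theorem~\ref{thm:algo} hold for every mixture of irreducible aperiodic chains containing these two kernels.
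\end{proposition}

\begin{remark}[Scope]
The step $h_0$ depends on the pair. We do not prove Theorem~\ref{thm:main} on a fixed time grid or for general substitution costs, and we give no explicit size for the neighborhood in~\eqref{eq:main}. Ward's linkage is not bracketed, and our results do not apply to it.
\end{remark}

\section{Proofs}
\label{sec:proofs}

The constants $c,C>0$ may change from line to line. In Sections~\ref{ssec:prelim} and~\ref{ssec:mid} they are uniform over compact sets of generators. ``With high probability'' means with probability tending to one as $n\to\infty$.

\subsection{Preliminaries and Proof of Proposition~\ref{prop:limit}}
\label{ssec:prelim}

Let $x$ have spells $a_i^{u_i}$, called \emph{rows}, and let $y$ have spells $b_j^{v_j}$, called \emph{columns}. A \emph{block} with letter $a$ is a pair of index intervals $(I,J)$ whose first and last spells all carry $a$. Let $U$ and $V$ be the total durations of the $a$-spells in $I$ and in $J$. A \emph{family} is a sequence of blocks with $I_1<I_2<\cdots$ and $J_1<J_2<\cdots$. Each spell of a common sub-trajectory comes from one block, so
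\begin{equation}
\label{eq:blocks}
L_w(x,y)=\max_{\text{families}}\ \sum_{\text{blocks}}w(a)\min(U,V).
\end{equation}
Thus $L_w$ is continuous and homogeneous in the durations. For integer durations it is the weight of a heaviest common subsequence. Hence $\dom$ extends the discrete OM distance and inherits the triangle inequality.

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
For stationary chains, $\E\,\dom(X_{[0,s]},Y_{[0,t]})$ is subadditive and Lipschitz in $(s,t)$. Fekete's lemma gives a limit $\gamma$ that is Lipschitz, homogeneous and subadditive in $(s,t)$, hence convex.

Altering a trajectory on a set of times of measure $u$ changes $\dom$ by at most $Cu$. Two copies of a chain with different initial states can be coupled in a time of bounded mean. So the initial laws affect the mean by $O(1)$, and the Doob martingale that reveals unit time intervals has bounded increments. Azuma's inequality gives the tail bound.

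Finally, two chains with generators $A,A'$ can be coupled so that they split at rate at most $C\|A-A'\|$ and meet again at rate at least $c$. They disagree for a fraction at most $C\|A-A'\|$ of the time. This gives the Lipschitz property in the generators.
\end{proof}

In the remaining proofs for Section~\ref{sec:OM}, we index the chains by spells. For $A\in\G$, let $\pi$ be the stationary law (a row vector) and $\nu:=-\sum_a\pi_aA_{aa}$ the jump rate. We start the jump chain from its own stationary law $\hat\pi$. We write $X_I$ for the trajectory formed by the spells with indices in $I$, and $\mu_k$ for the law of $k$ consecutive spells.

Given all earlier spells, or given all other spells, the law of $X_I$ has density at most $C$ with respect to $\mu_{|I|}$. Indeed, $\hat\pi$ and the non-zero entries of the powers of the jump matrix are bounded below. We call this the \emph{density bound}.

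Call a function $F(x,y)$ \emph{Lipschitz} if deleting portions of total duration $u$ from $x$ and $y$ changes it by at most $u$. Examples are $L$, the duration $|x|$, and the time spent in a given state.

\begin{lemma}[Concentration]
\label{lem:conc}
Let $X,Y$ be independent and let $F$ be Lipschitz. Set $F_{I,J}:=F(X_I,Y_J)-\E F(X_I,Y_J)$.
\begin{enumerate}
\item For $|\alpha|\le c$, $\E e^{\alpha F_{I,J}}\le e^{C\alpha^2(|I|+|J|)}$.
\item Fix $m$ consecutive rows, $m$ consecutive columns, and $q\le cm$. With probability at least $1-e^{-q}$, all possibly empty intervals $I_1<\dots<I_q$ and $J_1<\dots<J_q$ in these ranges satisfy
\[
\sum_{k=1}^qF_{I_k,J_k}\le C\sqrt{qm\log(m/q)}.
\]
The same bound holds, with the same probability, for the total duration of any $q$ rows and $q$ columns in these ranges.
\end{enumerate}
\end{lemma}

\begin{proof}
Couple two spell sequences with different initial letters by running the first until it reaches the initial letter of the second, and copying it from then on. Their first $k$ spells differ by a prefix and a suffix of bounded expected duration. So, when we reveal a spell of duration $u$, the Doob martingale of $F$ moves by at most $C+u$. These increments have uniformly bounded conditional exponential moments, which gives (i).

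For (ii), the density bound gives $\E\exp(\alpha\sum_kF_{I_k,J_k})\le C^qe^{C\alpha^2m}$. There are at most $(Cm/q)^{4q}$ choices of intervals. Take $\alpha=\sqrt{(q/m)\log(m/q)}$ and use a union bound. The last assertion follows by taking $F=|x|+|y|$ and intervals with at most one element.
\end{proof}

\subsection{Proof of the Midpoint Inequality}
\label{ssec:mid}

A block is \emph{tight} if
\[
L_\delta(X_I,Y_J)=\delta(a)\min(U,V),\qquad U-u_{\max I}<V,\qquad V-v_{\max J}<U.
\]
Among the families that attain $L_\delta$, one that minimizes $\sum(|I|+|J|)$ has only tight blocks. From now on, an \emph{optimal family} is a maximizing family of tight blocks.

Almost surely $U\ne V$ in every block. Given an optimal family, a spell is \emph{scarce} if it lies in a block, carries the letter of that block, and is on the side that attains $\min(U,V)$. All other spells are \emph{free}. The \emph{size} of a block is $Z:=|I|+|J|+|X_I|+|Y_J|$.

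\begin{lemma}[Long blocks and near-ties are rare]
\label{lem:ties}
Let $X,Y$ be independent, with generators in $\G$.
\begin{enumerate}
\item Given intervals $I,J$ form a tight block with probability at most $Ce^{-c(|I|+|J|)}$.
\item Let $0<\eps\le1/2$. With probability at least $1-\exp(-n\eps^{1/4})$, in every family of tight blocks among the first $n$ rows and columns, the blocks with $|U-V|\le\eps Z$ have total size at most $Cn\eps^{1/4}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $k=|I|+|J|$, and condition on both intervals starting with $a$. Measure time from these starting points by clocks that run only in state $a$. On these clocks, the excursions of $X$ and of $Y$ away from $a$ form independent Poisson processes. Fix $b\ne a$. Call an excursion large if it starts with a $b$-spell longer than $\delta(a)/\delta(b)$.

Suppose that both chains have a large excursion in the same unit subinterval of $(0,\min(U,V))$. Matching these two $b$-spells loses at most one unit of matched $a$-time and gains more than $\delta(a)$. The block is then not tight. Hence, for each $\beta>0$, the probability that it is tight and $\min(U,V)\ge\beta k$ is exponentially small in $k$.

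If it is tight and $\min(U,V)<\beta k$, then both $U-u_{\max I}$ and $V-v_{\max J}$ are less than $\beta k$. One of the intervals has at least $k/2$ spells. For small $\beta$, this event is exponentially unlikely by Lemma~\ref{lem:conc}(i).

(ii) Let $u$ be the first duration in $I$ and let $Z'=Z-u$. The inequality $|U-V|\le\eps Z$ forces $u\le3Z'$. Given everything else, it therefore confines $u$ to an interval of length $8\eps Z'$. So it has probability at most $C\eps k$. Also, $\E e^{4\alpha Z}\le e^{C\alpha k}$ for small $\alpha>0$. Apply H\"older's inequality with exponents $(4,4,2)$, together with (i). For a small fixed $\alpha$ and a fixed starting corner, we get
\[
\sum_{|I|,|J|\ge1}\E\bigl[e^{\alpha Z};\ \text{tight},\ |U-V|\le\eps Z\bigr]
\le C\sum_kk\,e^{C\alpha k}e^{-ck/4}(\eps k)^{1/2}\le C\eps^{1/2}.
\]
The starting corners of $q$ blocks can be chosen in at most $\binom nq^2$ ways. By the density bound, the expectation of $\exp(\alpha\sum Z)$, summed over all families of such blocks, is at most
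$\sum_q\binom nq^2(C\eps^{1/2})^q\le\exp(Cn\eps^{1/4})$.
Markov's inequality concludes.
\end{proof}

For a real $\Sigma\times\Sigma$ matrix $W$, let $X^W$ be obtained from $X$ by replacing each duration $u_i$, $i\ge2$, by $(u_i+\zeta_i)^+$, where
\[
\zeta_i:=\frac{W_{a_{i-1}a_i}}{A_{a_{i-1}a_i}}+W_{a_ia_i}u_i .
\]
This operation acts only on durations. The next lemma shows that, to first order, it can also imitate a change of the jump probabilities.

\begin{lemma}[Changing the generator through the durations]
\label{lem:transport}
Let $\|W\|\le\eps$, with $\eps>0$ small. One can couple $X$ with a chain $X'$ of generator $A-WA+O(\eps^2)$ so that, almost surely,
\[
\limsup_{t\to\infty}\frac1t\,\dom\bigl(X^W_{1:\lfloor\nu t\rfloor},\,X'_{[0,(1+\pi W\one)t]}\bigr)\le C\eps^2.
\]
\end{lemma}

\begin{proof}
Given a matrix $\xi\ge0$ with zero diagonal, \emph{trim} a chain as follows. Keep its first spell. Then shorten each successive spell by $\xi_{ab}$, where $b$ is its letter and $a$ is the letter of the last surviving spell. A spell that is too short disappears.

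By the memoryless property, trimming a chain with generator $A$ gives a Markov chain. Denote its generator by $\Phi(A,\xi)$. A $b$-spell following a surviving $a$-spell disappears with probability $1-e^{A_{bb}\xi_{ab}}$. The law of the next surviving letter solves a finite linear system with these coefficients. So $\Phi$ extends smoothly to a neighborhood of $\xi=0$, and for $b'\ne a$,
\begin{equation}
\label{eq:Phi}
\Phi(A,\xi)_{ab'}=A_{ab'}+\sum_{b\ne a}A_{ab}\,\xi_{ab}\,A_{bb'}+O(\|\xi\|^2).
\end{equation}

For $a\ne b$, set $\xi_{ab}=W_{ab}/A_{ab}$ and $\xi^0_{ab}=\max_{a'\ne b'}|\xi_{a'b'}|$. By the implicit function theorem, there is $A^*=A+O(\eps)$ with $\Phi(A^*,\xi^0)=A$. Take a chain $X^*$ with generator $A^*$ and initial law $\hat\pi$. Trimming it by $\xi^0$ gives $X$. Define $X'$ by trimming it by $\xi^0-\xi$ and then multiplying the duration of each $a$-spell by $1+W_{aa}$. By~\eqref{eq:Phi}, the generator of $X'$ is $A-WA+O(\eps^2)$.

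Call a spell of $X^*$ exceptional if it or its predecessor has duration at most $2\max\xi^0$. Exceptional spells have frequency $O(\eps)$. Every other spell starts a new spell in both trimmed chains, with the same preceding letter, and its two trimmed durations differ by exactly $\xi_{ab}$. It therefore contributes $O(\eps^2)$ to the distance between $X^W$ and $X'$, while an exceptional spell contributes $O(\eps)$. Thus $X^W_{1:\lfloor\nu t\rfloor}$ is eventually within $C\eps^2t$ of an initial portion of $X'$.

Jumps from $a$ to $b$ occur at rate $\pi_aA_{ab}$. By the ergodic theorem, the duration of $X^W_{1:\lfloor\nu t\rfloor}$ is $(1+\pi W\one+O(\eps^2))t+o(t)$. This determines the length of that initial portion to the required precision.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mid}]
Let $(A,B,s,t)$ be the midpoint of $\theta$ and $\theta'$. Let $X$ and $Y$ consist of $\lfloor\nu_Asn\rfloor$ and $\lfloor\nu_Btn\rfloor$ spells, and fix an optimal family. Let $\|W\|,\|W'\|\le\eps$. By Lemma~\ref{lem:transport} and Proposition~\ref{prop:limit}, with high probability,
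\begin{equation}
\label{eq:law}
\tfrac1n\dom(X^W,Y^{W'})=\gamma\bigl(A-WA,\,B-W'B;\,s(1+\pi_AW\one),\,t(1+\pi_BW'\one)\bigr)+O(\eps^2).
\end{equation}

Now evaluate the same family on the perturbed durations. In a block, the increments $\zeta$ have total absolute value at most $C\eps Z$. The side attaining the minimum can change only if $|U-V|\le C\eps Z$, and the resulting loss is at most $C\eps Z$. Taking positive parts adds $O(\eps^2n)$ to the total duration. By Lemma~\ref{lem:ties}(ii), with high probability,
\begin{equation}
\label{eq:linear}
\dom(X^W,Y^{W'})\le\dom(X,Y)+\sum_{\text{all spells}}\delta\zeta-2\sum_{\text{scarce spells}}\delta\zeta+C\eps^{5/4}n.
\end{equation}
Here the sums run over both trajectories, and $\delta$ is evaluated at the letter of the spell. The sums are linear in $(W,W')$, so they cancel when we add the inequalities for $(W,W')$ and $(-W,-W')$.

It remains to see that every direction can be reached. Let $A^\#:=(A-\one\pi)^{-1}+\one\pi$, so that $A^\#A=\mathrm{Id}-\one\pi$ and $A^\#\one=0$. Given a matrix $\Delta$ with $\Delta\one=0$ and a real $\sigma$, the matrix
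\[
W=-\Delta A^\#+(\sigma/s)\one\pi
\]
satisfies $-WA=\Delta$ and $s\,\pi W\one=\sigma$. Choose $W'$ in the same way. Then~\eqref{eq:law} and~\eqref{eq:linear} give the theorem when $\|\theta-\theta'\|$ is small. The other case follows by enlarging $C$. For~\eqref{eq:mid}, take $\theta=(B,B',1,1)$ and $\theta'=(B',B,1,1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lengths}]
Take any subgradient of this convex function. The two Taylor remainders at $e$ and $-e$ are non-negative, and by Theorem~\ref{thm:mid} their sum is $O(\|e\|^{5/4})$. So the function is differentiable, and a differentiable convex function is $C^1$. When $A=B$, the two partial derivatives at $(1,1)$ are equal by symmetry.
\end{proof}

\subsection{Near-Optimal Alignments}
\label{ssec:few}

In this subsection and in Lemma~\ref{lem:strict}, $\delta\equiv1$, the two chains have the same generator $A$, and time is scaled so that $\nu=1$.

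For $p=(p_1,p_2)\ge0$, let $\|p\|=p_1+p_2$, and let $\lambda(p)$ be the limit of $L(X_{1:\lfloor np_1\rfloor},Y_{1:\lfloor np_2\rfloor})/n$. On the open quadrant, $\lambda(p)=(\|p\|-\gamma(A,A;p))/2$. So $\lambda$ is concave, symmetric and homogeneous, and $\lambda(p)\le\min(p_1,p_2)$. Set $\lambda_0:=\lambda(1,1)\ge\max_a\pi_a$ and
\[
g(p):=\tfrac12\lambda_0\|p\|-\lambda(p)\ge0.
\]
By Corollary~\ref{cor:lengths}, $g$ is differentiable on the open quadrant, and $\nabla g(1,1)=0$. There is $c_0>0$ such that
\begin{equation}
\label{eq:c0}
\bigl[\min(p_1,p_2)-\lambda(p)\bigr]+g(p)\ge c_0\|p\|.
\end{equation}
Indeed, both terms are non-negative, continuous and homogeneous, and $g>0$ on the axes away from $0$. At a common interior zero, two different linear functions would touch $\lambda$ from above, contradicting differentiability. In particular $\lambda_0<1$.

Draw $X_{1:n}$ vertically and $Y_{1:n}$ horizontally. An \emph{alignment} is a monotone path between opposite corners of the resulting rectangle. It is made of vertical, horizontal and diagonal segments, the last being allowed only where the letters agree. Its \emph{score} is the matched duration. The maximal score is $L:=L(X_{1:n},Y_{1:n})$, and the \emph{deficit} of an alignment is $L$ minus its score. An alignment is \emph{near-optimal} if its deficit is at most $1$.

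Let $n$ be a power of two, and let $r$ be the power of two in $[\log^3n,2\log^3n)$. Divide the columns into \emph{strips} of $r$ columns and the rows into \emph{bands} of $r$ rows. We cut an alignment where it first reaches the end of column $j$ (at its endpoint if $j=n$). Let $i(j)$ be the row of this point, with $i(0)=0$. The \emph{displacement} of the alignment over the columns $(j,j']$ is $(i(j')-i(j),\,j'-j)$.

\begin{lemma}[Local behavior]
\label{lem:slope}
With high probability, uniformly over near-optimal alignments and strips, the displacement $(m,r)$ and the score $S$ over the strip satisfy
\[
S=\lambda(m,r)+o(r),\qquad g(m,r)=o(r),\qquad r/C_0\le m\le C_0r,
\]
where $C_0=4/\lambda_0$.
\end{lemma}

\begin{proof}
\emph{Step 1: a convergence rate.} For integer $p$, let $\bar L(p):=\E L(X_{1:p_1},Y_{1:p_2})$. We claim that, for $\|p\|\ge2$,
\begin{equation}
\label{eq:rate}
0\le\lambda(p)-\bar L(p)\le C\|p\|^{2/3}\log\|p\|.
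\end{equation}
The first inequality is superadditivity. For the second, cut an optimal alignment with total displacement $kp$ each time it has advanced by $R$ rows and columns in total. Its score is at most the sum of $L$ over the resulting rectangles, plus the durations of the rows and columns at the cuts. Apply Lemma~\ref{lem:conc}(ii) and let $k\to\infty$. This gives
\[
\lambda(p)\le\max\Bigl\{\sum_{0<\|e\|\le R}\alpha_e\bar L(e):\ \alpha_e\ge0,\ \sum_e\alpha_ee=p\Bigr\}+C\|p\|\sqrt{\frac{\log R}R}.
\]
This linear program has a solution with at most two non-zero coefficients. Rounding them down and using superadditivity bounds its value by $\bar L(p)+CR$. Take $R=\lceil\|p\|^{2/3}\rceil$.

By~\eqref{eq:rate} and Lemma~\ref{lem:conc}(i), with high probability all intervals $I,J\subset[1,n]$ satisfy $|L(X_I,Y_J)-\lambda(p)|\le\max(\|p\|,r)^{3/4}$, where $p=(|I|,|J|)$. All durations are also at most $\log^2n$. A near-optimal alignment is within $1$ of optimal between any two of its points. So, over any interval of at least $r$ columns, its score is $\lambda(p)+O(\|p\|^{3/4})$, where $p$ is its displacement.

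\emph{Step 2: descent through dyadic scales.} Let $p$ be the displacement over a dyadic interval of $R\ge2r$ columns, and let $p',p''$ be the displacements over its halves. Suppose that $p$ is in the open quadrant and $\|\nabla g(p)\|_\infty\le\lambda_0/8$. This holds for the whole alignment, where $p=(n,n)$.

Note that $g(e)\le\lambda_0\|e\|/4$ implies $\min(e_1,e_2)\ge\lambda(e)\ge\|e\|/C_0$. Since $g(p)=\nabla g(p)\cdot p$, we get $\|p\|\le C_0R$. The function $G(e):=g(e)-\nabla g(p)\cdot e$ is non-negative by convexity. By Step~1,
\[
G(p')\le G(p')+G(p'')=\lambda(p)-\lambda(p')-\lambda(p'')\le CR^{3/4}.
\]
For large $n$ this gives $g(p')\le\lambda_0\|p'\|/4$. So $p'/\|p'\|$ lies in a fixed compact subset of the open quadrant. Expanding $G$ at this point by Corollary~\ref{cor:lengths}, we get for small $e$
\[
0\le CR^{-1/4}+\nabla G(p')\cdot e+C\|e\|_\infty^{5/4}.
\]
Taking $e$ of norm $R^{-1/5}$ yields $\|\nabla g(p')-\nabla g(p)\|_\infty\le CR^{-1/20}$.

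These errors sum to $O(r^{-1/20})=o(1)$ over all dyadic scales. The induction therefore continues down to the strips, where $\nabla g(m,r)=o(1)$. The assertions follow.
\end{proof}

A band is \emph{used} in a strip if some near-optimal alignment meets their intersection. Given $M$, a strip is \emph{thin} if at most $M$ bands are used in it.

\begin{lemma}[Near-optimal alignments follow few routes]
\label{lem:few}
For every $\rho>0$ there are constants $M,M'$ such that:
\begin{enumerate}
\item for large $n$, the expected proportion of strips that are not thin is at most $\rho$;
\item with high probability, each band is used in at most $M'$ thin strips.
\end{enumerate}
\end{lemma}

The idea for (i) is as follows. Replacing a window of $Y$ by the portion of $X$ that a near-optimal alignment places opposite to it raises $L$ substantially. Replacing it by a typical trajectory does not. Many disjoint portions of $X$ cannot all be exceptional for the same windows.

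\begin{proof}
(i) Fix a large power of two $\ell$, and divide a strip into $q=r/\ell$ windows $J_1,\dots,J_q$ of $\ell$ columns. Let $\Psi_k(x)$ be the value of $L$ after $Y_{J_k}$ is replaced by $x$. This function is Lipschitz, does not decrease when $x$ is extended, and does not depend on $Y_{J_k}$. Let $\bar\Psi_k:=\int\Psi_k\,d\mu_\ell$.

Call window $k$ \emph{unlucky} if $L=\Psi_k(Y_{J_k})<\bar\Psi_k-c_0\ell/8$. By Lemma~\ref{lem:conc}(i) and the density bound, this has probability at most $Ce^{-c\ell}$. For large $\ell$, with probability at least $1-\rho/2$, the strip has fewer than $c_0q/16$ unlucky windows. We show that with high probability every such strip is thin.

\emph{Step 1: each route provides many improving replacements.} Take a near-optimal alignment, with displacement $(m,r)$ over the strip. Let $i_0\le\dots\le i_q$ be its rows at the window boundaries, let $m_k=i_k-i_{k-1}$, and let $S_k$ be its score in window $k$. Let $x_k$ consist of the first $\min((m_k-1)^+,\ell)$ spells of $X$ after row $i_{k-1}$. These spells are matched nowhere outside window $k$, so
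\begin{equation}
\label{eq:copy}
\Psi_k(x_k)\ge L-1+|x_k|-S_k.
\end{equation}
Apply Lemma~\ref{lem:conc}(ii), with a union bound over the strips and over $i_0$. With high probability, for all these alignments,
\[
\sum_kS_k\le\sum_k\lambda(m_k,\ell)+\eps r,\qquad
\sum_k\min(|x_k|,2\ell)\ge\sum_k\min(m_k,\ell)-\eps r,
\]
where $\eps>0$ tends to zero as $\ell\to\infty$. Lemma~\ref{lem:slope} gives $\sum_kS_k=\lambda_0(m+r)/2+o(r)$. The first inequality therefore implies $\sum_kg(m_k,\ell)\le2\eps r$. By~\eqref{eq:c0},
\[
\sum_k\bigl[\min(|x_k|,2\ell)-S_k\bigr]\ge(c_0-4\eps)r\ge c_0r/2.
\]
Each term is at most $2\ell$, so at least $c_0q/8$ terms are at least $c_0\ell/4$. After removing the unlucky windows, \eqref{eq:copy} shows that at least $c_0q/16$ indices satisfy
\begin{equation}
\label{eq:high}
\Psi_k(x_k)\ge\bar\Psi_k+c_0\ell/8-1.
\end{equation}

\emph{Step 2: counting routes.} Partition the trajectories with at most $\ell$ spells and duration at most $2\ell$ into finitely many cells of $\dom$-diameter at most $1$. Add one cell for those of duration more than $2\ell$. Call a union $E$ of cells \emph{small} if $\mu_t(E)\le e^{-c\ell}$ for all $t\le\ell$.

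Let $E_k$ be the union of the cells that contain a solution $x_k$ of~\eqref{eq:high}. By Lemma~\ref{lem:conc}(i) and the monotonicity of $\Psi_k$, the set $E_k$ is small, for a suitable $c>0$ independent of $\ell$. It is random, but it takes at most $D_\ell$ values, where $D_\ell$ does not depend on $n$.

Fix a deterministic sequence $(E_1,\dots,E_q)$ of small sets. Say that row $i$ \emph{fits} it if there are intervals $I_1<\dots<I_q$ in $[i,i+C_0r]$, possibly empty and each of at most $\ell$ rows, such that $X_{I_k}\in E_k$ for at least $c_0q/16$ indices. Consider $M_0$ given rows at mutual distances greater than $C_0r$. By the density bound, they all fit with probability at most
\[
\Bigl[(C\ell)^{2q}\,(Ce^{-c\ell})^{c_0q/16}\Bigr]^{M_0}\le e^{-2qM_0},
\]
provided $\ell$ is large. There are at most $D_\ell^qn^{M_0}$ choices of the sets and rows, and $q/\log n\to\infty$. Take $M_0>\log D_\ell$. With high probability, no sequence of small sets has $M_0$ such fitting rows.

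By Step~1, the entry row $i_0$ of every near-optimal alignment fits the sequence $(E_k)$ of the strip. These entry rows are thus covered by $M_0$ intervals of length $O(r)$. By Lemma~\ref{lem:slope}, an alignment meets $O(r)$ rows in a strip. So the strip is thin, with $M=CM_0$.

(ii) Let $H$ be the set of indices of the thin strips in which a given band is used. Suppose that $|H|>4^t$. Split the convex hull of $H$ into four equal intervals and keep the points in the most populated one. Repeat this $t$ times, and let $\sigma$ be a remaining point. At each stage, one of the extreme points is at least half the current diameter away from $\sigma$. We obtain $\sigma_1,\dots,\sigma_t\in H\setminus\{\sigma\}$ with $|\sigma_k-\sigma|\ge2|\sigma_{k+1}-\sigma|$.

Take a near-optimal alignment that meets the given band in strip $\sigma_k$. By Lemma~\ref{lem:slope}, it meets strip $\sigma$ in a band whose distance from the given one lies between $|\sigma_k-\sigma|/C-C$ and $C|\sigma_k-\sigma|$. Each band can arise in this way for only $O(1)$ values of $k$. Since strip $\sigma$ is thin, $t\le CM$.
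\end{proof}

\subsection{Proof of Theorem~\ref{thm:grad}}

Let $\Lambda(w):=\lim_n\E L_w(X_{1:n},Y_{1:n})/n$. By~\eqref{eq:blocks}, $\Lambda$ is convex. By superadditivity, the limit is also a supremum.

\begin{lemma}[Strict convexity in the weights]
\label{lem:strict}
In the setting of Section~\ref{ssec:few}, suppose that for some $c_1>0$, with high probability, $(X_{1:n},Y_{1:n})$ has an optimal family with at most $(1-c_1)n$ scarce spells. If $\omega\in(-1,1)^\Sigma$ has distinct coordinates, then
\[
\Lambda(\one+\omega)+\Lambda(\one-\omega)>2\Lambda(\one).
\]
\end{lemma}

\begin{proof}
We look for rapid alternations of two letters in $Y$ where an optimal alignment can match either letter but not both. Since the error in~\eqref{eq:rate} is a smaller power of $n$, it is enough to find $n^{1-o(1)}$ of them. Set
\[
k=\lceil(\log\log n)^3\rceil,\qquad T=r^{-11},\qquad\tau=r^{-15},\qquad\kappa=10k^2\tau.
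\]

\emph{Step 1: places to insert a pattern.} Call a time $t$ of $Y$ a \emph{slot} for the letters $a\ne b$ if:
\begin{enumerate}[label=(S\arabic*)]
\item some alignment of deficit at most $\tau$ has a vertical segment at $t$ that skips a portion $a^{2T}b^{2T}$ of $X$;
\item the near-optimal alignments meet the vertical line at $t$ in at most $Mr$ rows;
\item no alignment of deficit at most $\kappa$ skips $k$ consecutive spells of $X$ at $t$.
\end{enumerate}
We claim that, for a suitable constant $M$, the set of slots has expected measure at least $c\tau n/r$.

By hypothesis and symmetry, with probability at least $1/3$ there is an optimal family in which $X$ has at most $(1-c_1)n/2$ scarce spells. Then $X$ has at least $c_1n-1$ pairs of adjacent free spells. Realize the family by the following alignment. In each block, match the scarce spells entirely. On the other side, match the same central fraction of every spell that carries the letter of the block. Between matched portions, move vertically first.

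The boundary between two adjacent free spells of $X$ then lies inside a vertical segment. Call the abscissa $t_0$ of this segment a \emph{candidate}. By Lemma~\ref{lem:slope}, at least $c_2n/r$ strips contain a candidate, where $c_2>0$ does not depend on $M$.

With high probability, every strip has duration $r+o(r)$. By Lemma~\ref{lem:slope} and~\eqref{eq:c0}, its score is at most $(1-c_0+o(1))r$. So every strip contains a free spell of $Y$.

In a strip with a candidate, we can choose the candidate within two spells of a free spell $j'$ of $Y$. Indeed, if a given candidate does not qualify, move from it to the nearest free spell $j'$ of the strip. The last two spells passed are scarce. They belong to consecutive blocks whose $X$-sides are free. The last row of the earlier block and the next row are then both free, so the boundary between these two spells of $Y$ is a candidate. Fix one qualifying candidate in each such strip.

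We now define two rare configurations. A run of $k$ consecutive spells of $X$ is \emph{poor} if some trajectory with at most seven spells, each of duration at most $\sqrt k+1$, is not a sub-trajectory of it. Splitting the run into seven parts and applying Lemma~\ref{lem:conc}(i) shows that this has probability at most $Ce^{-ck}$.

For a spell $j$ of $Y$, let $\phi(v)$ be the value of $L$ when its duration is set to $v$. Call the spell \emph{ambiguous} if $\phi$ is constant immediately to the left of $v_j$ and $\phi(v_j+1)\ge\phi(v_j)+1-\kappa$. In any unit interval, the set of values of $v_j$ with this property has measure at most $\kappa$. To see this, let $v$ be its infimum. Then $\int_v^{v+1}(1-\phi')\le\kappa$, where $0\le\phi'\le1$, and $\phi'=0$ almost everywhere on the set. Thus a spell is ambiguous with probability at most $C\kappa$.

Discard the first and last strips, and discard a strip in each of the following cases:
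\begin{enumerate}[label=(\alph*)]
\item it or the next strip is not thin;
\item both are thin, and one of them uses a band that meets a poor run;
\item it or a neighboring strip contains a spell of $Y$ that is ambiguous or has duration outside $[r^{-5},\sqrt k]$;
\item one of the two spells of $X$ at its candidate is shorter than $r^{-5}$, or lies in a block with $|U-V|\le r^{-5}Z$.
\end{enumerate}
By Lemma~\ref{lem:few}(i), case (a) removes at most $2\rho n/r$ strips on average. Cases (b)--(d) remove $o(n/r)$ strips on average. This follows from Lemma~\ref{lem:few}(ii) for (b), from the above bounds and the exponential law of the durations for (c), and from Lemma~\ref{lem:ties}(ii) for (d). Taking $\rho=c_2/12$ leaves at least $cn/r$ candidates on average.

Let $t_0$ be one of them and let $t\in(t_0,t_0+\tau)$. By (d), each of its two spells of $X$ has an unmatched end of duration at least $r^{-10}/2\ge2T$. Moving the vertical segment from $t_0$ to $t$ costs at most $\tau$, which gives (S1). Thinness gives (S2).

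Suppose that (S3) fails. By (b), the skipped run is not poor. Consider the seven spells of $Y$ centered at the one containing $t$. They include $j'$. By (c), they can be matched entirely inside the skipped run, even after $v_{j'}$ is increased by $1$. The matches of all other spells of $Y$ can be kept. The score is then at least $L+1-\kappa$. Since $j'$ is free, it is ambiguous, contrary to (c). This proves the claim.

By the pigeonhole principle, we may fix $a$, $b$ and the letter $a_0$ of $Y$ at time $t$, at the cost of a constant factor.

\emph{Step 2: inserting the pattern.} At a slot $t$, insert into $Y$ a trajectory
\[
z=a^{T_1}\,(b\,a)^{k^2}\,b^{T_2}.
\]
The two \emph{outer} spells have durations $T_1,T_2\in[T,2T]$. The $2k^2$ \emph{inner} spells have durations in $[\tau,(1+1/k)\tau]$. If $a_0=a$, put one more $b$-spell with duration in this last range at the start of $z$. If $a_0=b$, put such an $a$-spell at the end. No spells merge, and the result $Y'$ has a fixed number $n'=n+O(k^2)$ of spells.

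Given an optimal family for $(X,Y')$, call an occurrence of such a pattern a \emph{switch} if:
\begin{itemize}
\item both outer spells are scarce, in blocks with $U-V>\kappa$;
\item at most $k^2+k$ inner spells lie in a block of their own letter.
\end{itemize}
We show that, for at least half of the pairs $(T_1,T_2)$, the inserted pattern is a switch for every optimal family whose blocks satisfy $|I|+|J|\le\log^2n$.

By (S1), $L(X,Y')\ge L+T_1+T_2-\tau>L+|z|-\kappa$. Hence every optimal alignment of $(X,Y')$ leaves less than $\kappa$ of $z$ unmatched. Deleting $z$ turns it into an alignment of $(X,Y)$ of deficit less than $\kappa$. The rows it traversed within $z$ become a vertical segment at $t$.

In particular, each outer spell lies in a block of its own letter. Realize the family by an alignment passing through the two extreme corners of every block. The block of $a^{T_1}$ ends inside $z$. By (S2) and the bound on its size, it belongs to a list of $O(Mr\log^6n)=O(r^3)$ pairs $(I,J)$ that does not depend on $T_1,T_2$. For each pair, $|U-V|\le\kappa$ confines $T_1$ to an interval of length $2\kappa$. Since $r^3\kappa=o(T)$, we have $|U-V|>\kappa$ for all but a vanishing proportion of the values of $T_1$. The spell $a^{T_1}$ must then be scarce, since otherwise we could leave $\kappa$ of it unmatched. The same argument applies to $b^{T_2}$.

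Suppose that more than $k^2+k$ inner spells lie in blocks of their own letter. Then this holds for both spells in at least $k+1$ of the pairs $ba$. These spells lie in $2k+2$ distinct blocks, at least $2k$ of which have all their columns in $z$. The alignment thus traverses at least $k$ consecutive rows within $z$, contradicting (S3).

\emph{Step 3: counting switches.} The map from $(Y,t,z)$ to $Y'$, marked with the position of $z$, is injective and preserves Lebesgue measure. The density of $\mu_{n'}$ at $Y'$ is at least $e^{-Ck^2}$ times the density of $\mu_n$ at $Y$, because each new spell contributes a transition rate and an exponential factor that are bounded below.

Now draw $(X,Y')$ from $\mu_n\otimes\mu_{n'}$ and choose an optimal family. By Lemma~\ref{lem:ties}(i), a tight block with $|I|+|J|>\log^2n$ exists with probability $o(1/n)$. By Steps~1 and~2, the expected number of switches is at least
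\[
e^{-Ck^2}\,(\tau/k)^{2k^2+1}\,\frac{T^2}2\cdot\frac{c\tau n}r-o(1)=n^{1-o(1)}.
\]

\emph{Step 4: using the switches.} At a switch, remove the inner spells from all blocks. We may then extend the block of $a^{T_1}$ over all the inner $a$-spells, or extend the block of $b^{T_2}$ over all the inner $b$-spells. Since $U-V>\kappa$, the added spells are fully matched in either case. Different switches involve different blocks.

For the weights $\one+\omega$, choose the letter with the larger coordinate of $\omega$. For $\one-\omega$, choose the other. Before these changes, the two weighted scores of the family add up to $2L(X,Y')$. For large $n$, each switch increases this sum by at least
\[
k^2\tau\bigl(2+|\omega_a-\omega_b|\bigr)-2(k^2+k)(1+1/k)\tau\ge\tau.
\]
Taking expectations and using~\eqref{eq:rate},
\[
n'\bigl[\Lambda(\one+\omega)+\Lambda(\one-\omega)\bigr]\ge2n\Lambda(\one)-Cn^{3/4}+n^{1-o(1)}.
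\]
Since $n'-n=O(k^2)$, any sufficiently large $n$ gives the strict inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:grad}]
Multiply the duration of each $a$-spell by $\delta(a)$, and then all durations by a constant. This reduces any generator and indel scheme to the setting of Section~\ref{ssec:few}, and preserves optimal families and scarce spells. The dispersion is a positive multiple of $1-\lambda_0$, so $f>0$.

By Rademacher's theorem, $f$ is differentiable almost everywhere. Suppose that its critical points have positive measure. Parametrize $\G$ by the jump matrix $Q$ and the mean holding times $\bar u_a=-1/A_{aa}$. Let $\Lambda_Q$ be the function $\Lambda$ for jump matrix $Q$ and unit mean holding times. By~\eqref{eq:blocks}, rescaling the spells of one letter in both trajectories is the same as changing its weight. Hence
\[
f(Q,\bar u)=2\,\frac{\sum_a\hat\pi_a\delta(a)\bar u_a-\Lambda_Q(\delta\bar u)}{\sum_a\hat\pi_a\bar u_a},
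\]
where $\delta\bar u$ is the coordinatewise product.

For fixed $Q$, this function is invariant under scaling of $\bar u$ and concave on $\{\sum_a\hat\pi_a\bar u_a=1\}$. Its critical points are therefore maximizers, and its maximizers form a convex cone. By Fubini's theorem, for some $Q$ the critical points of $f$ have positive measure in this cone. The boundary of a convex set is null, so some critical point $A$ of $f$ lies in the interior of the cone. Thus $\Lambda_Q$ is linear near the corresponding point $\delta\bar u$.

We check the hypothesis of Lemma~\ref{lem:strict} at $A$. Take $n$ spells of each chain, and let $S$ be the number of scarce spells in an optimal family. Set $W_{ab}=\eps A_{ab}/\delta(b)$ for $a\ne b$, $W_{aa}=0$, and $W'=W$. Then $\delta\zeta=\eps$ for every spell except the first of each chain, and $\pi W\one=c\eps$ for some $c>0$. Since $\nabla f(A)=0$, we have $f(A-WA)=f(A)+o(\eps)$. By~\eqref{eq:law} and~\eqref{eq:linear} with $s=t=1/\nu$, with high probability,
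\[
\frac{c\eps f(A)}\nu-o(\eps)\le2\eps\Bigl(1-\frac Sn\Bigr)+C\eps^{5/4}.
\]
Fixing a small $\eps$ gives $S\le(1-c_1)n$ for some $c_1>0$. After the rescaling above, Lemma~\ref{lem:strict} with a small $\omega$ contradicts the local linearity of $\Lambda_Q$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:clust}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $A$ be as in Theorem~\ref{thm:grad}, and let $\varphi_A$ be the differential of $f$ at $A$. As $B,B'\to A$,
\[
\max\{f(B),f(B')\}=f\Bigl(\frac{B+B'}2\Bigr)+\tfrac12|\varphi_A(B-B')|+o\bigl(\|B-A\|+\|B'-A\|\bigr).
\]
Subtracting this from~\eqref{eq:mid} gives~\eqref{eq:main}.

For each $\beta>0$, every $B$ close enough to $A$ with $|\varphi_A(B-A)|>\beta\|B-A\|$ thus forms an inverted pair with $A$. The excluded cone occupies a proportion of the ball that vanishes as $\beta\to0$. This proves (i).

Let $E\subset\G$ have positive measure. Almost every $A\in E$ satisfies (i) and is a density point of $E$. It then forms an inverted pair with each generator in a subset of $E$ of positive measure, which proves (ii). For (iii), take for $E$ the set where the density is positive. Then $(A_1,A_2)$ is inverted with positive probability, and the pairs $(A_{2k-1},A_{2k})$ are independent.
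\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
Let $\eps=(\Gamma_{22}-\Gamma_{12})/4$. Apply Proposition~\ref{prop:limit}, a union bound and the law of large numbers. With high probability, all normalized distances between distinct trajectories are within $\eps$ of their limits, and each class contains a fixed positive proportion of the sample. Every distance between $G_1$ and $G_2$ is then smaller than every distance within $G_2$.

(i) If some stage equals $\mathcal P^\star$, all earlier merges take place within classes. The first merge within $G_2$ joins two singletons. At that step, either singleton has a smaller linkage value with any cluster contained in $G_1$, a contradiction.

(ii) A medoid partition equal to $\mathcal P^\star$ has exactly one medoid in each class. But every other member of $G_2$ is closer to the medoid in $G_1$ than to the medoid in $G_2$.

(iii) The merge heights of average linkage are non-decreasing. The mean distance within a cluster is a weighted average of the heights of the merges that formed it. So the mean distance within either of the last two clusters is at most the mean distance between them. If only a small proportion $\rho$ is misclassified, this gives $\Gamma_{22}-\eps-C\rho\le\Gamma_{12}+\eps+C\rho$. Hence $\rho\ge\eps/C$.
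\end{proof}

\subsection{Proof for Section~\ref{sec:discrete}}

\begin{proof}[Proof of Proposition~\ref{prop:discrete}]
The step function $t\mapsto X_{h\lfloor t/h\rfloor}$ differs from $X$ on a set of measure at most $h$ times the number of jumps. The OM distance between two such step functions is $h$ times the discrete OM distance between the recorded strings. So each of the three discrete-time limits for $e^{hB},e^{hB'}$ is within $Ch$ of its continuous-time counterpart.

An alignment of two strings of length $n$ has at most $2n$ columns. Changing the costs by at most $h_0$ therefore changes each limit by at most $2h_0$. The margin stays negative when $h_0$ is small. Finally, the proof of Theorem~\ref{thm:algo} uses only the convergence of the normalized distances and their uniform concentration. For irreducible aperiodic chains and metric costs, under Assumption~\ref{ass:growth}, these are \cite[Proposition~2.3 and Lemma~3.1]{khalifa}.
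\end{proof}

\end{document}
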